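\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb}

\title{\LARGE \bf Nonlinear Filtering of Bounded Sampled-Data Trajectories:\\ Asymptotic Convergence With Bounded Work per Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies $H_\infty$ observers for Lipschitz sampled-data systems whose exact discrete-time model is unavailable. Designs based on the Euler model guarantee convergence only to a neighborhood of the state. We remove this residual error at a fixed sampling period, using at most two evaluations of the nonlinearity and a bounded number of real-number operations per sample. The price is a memory that grows with time. We assume that a set of linear matrix inequalities (LMIs) is feasible, that the $n$ states and $m$ inputs have known bounds, and that the nonlinearity and its derivatives of order less than $r$ are Lipschitz in state and input, with known constants. Without disturbances, the error after $k$ samples is $O(k^{-r/(n+m)})$. If $2r>n+m$, the true plant satisfies an $H_\infty$ bound with a finite bias. Converse results are proved for $n\ge2$, $m\ge1$ and an estimated output that is not a function of the measured one. No deterministic observer with a bounded number of evaluations per sample has a better worst-case rate, none has a finite bias if $2r<n+m$, and those that are continuous and of finite order retain a worst-case residual error.
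\end{abstract}

\section{Introduction}

A digital observer for a continuous-time plant must predict the state over one sampling period. For a nonlinear plant this prediction rarely has a closed form, and the literature deals with the difficulty in two ways.

The first is to use an approximate discrete-time model, in the framework of Arcak and Ne\v{s}i\'c \cite{AN}. Abbaszadeh and Marquez \cite{AM} applied it to Lipschitz systems. They maximized the admissible Lipschitz constant by LMI optimization and showed that their Euler-based observer is semiglobal practical in the sampling period $T$ \cite[Theorem 3]{AM}. Their $H_\infty$ bound \cite[Theorem 4]{AM} concerns the discrete-time design model, and they left higher-order models for future work. Related developments include Newton observers with numerical integration \cite{BA}, input-to-error stable observers \cite{BM}, detectability of Euler and Runge--Kutta models \cite{SSLM}, and high-probability error tubes \cite{Bar}. With a fixed integration scheme, the error bound for the true plant contains a term that does not decay in time. It is reduced by sampling faster or by spending more computation on each sample.

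The second way is to let the observer flow in continuous time between measurements \cite{KK,CLL,DANS,FGST}. This gives exponential convergence and $\mathcal L_2$ bounds, but it presumes that a nonlinear differential equation is solved exactly on every sampling interval. A digital implementation brings the residual term back.

We show that neither exact integration nor unbounded work per sample is needed. Let $d=n+m$, and let the nonlinearity have smoothness $r$ in state and input, where $r=1$ is the Lipschitz case. Assume known bounds on the smoothness, the input and the sampled state, and feasibility of the LMIs in Theorem 1. The hypothesis of \cite[Theorem 3]{AM} implies this feasibility for all small $T$. Our main result, Theorem 3, gives an observer with bounded work per sample whose disturbance-free error, after an exponential transient, is of order
\[
\min\{T,\;k^{-r/d}\}.
\]
The first term is the practical convergence of the Euler design. The second makes the convergence asymptotic. If $2r>d$, an $H_\infty$ bound with finite bias holds for the true plant, with disturbances acting in continuous time.

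The converse results assume $n\ge2$, $m\ge1$ and an estimated output that is not measured directly. They concern deterministic observers with a bounded number of evaluations per sample. At fixed $T$, the rate $k^{-r/d}$ is optimal up to a constant factor, and a finite bias is impossible if $2r<d$ (Theorem 4). If such an observer is continuous and of finite order, its worst-case error does not tend to zero (Theorem 5). To our knowledge, Theorems 2--5 are new.

Several ingredients are borrowed. Theorem 1 uses the standard time-dependent Lyapunov matrix for impulsive systems \cite{CLL,Briat}. Tabulating a flow map and reading it by interpolation is the idea of the phase flow method \cite{YC}. Starting trajectories only from grid points that earlier ones have missed is a device from flow visualization \cite{SH}. We prove that, with suitable step sizes, it yields a table of any order at constant average cost per grid point. The lower bounds adapt the fooling functions of information-based complexity \cite{Kac,TWW} and the use of the Borsuk--Ulam theorem for nonlinear widths \cite{DHM}. The additional difficulty here is to hide the perturbation from the measurements as well as from the evaluations.

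Section 2 fixes the setting, and Section 3 computes the observer gain. Section 4 constructs the approximate models. Section 5 contains the main theorem and an example, and Section 6 the converse results.

\section{Filtering Framework}

The plant is
\begin{equation}\label{sys}
\dot x=Ax+f(x,u)+Bw,\qquad y_k=Cx_k+Dv_k,\qquad x_k=x(kT),
\end{equation}
where $x\in\mathbb R^n$, $u(t)=u_k\in[-1,1]^m$ on $[kT,(k+1)T)$, and $w$ is locally square integrable. A trajectory is \emph{admissible} if $\|x_k\|\le R$ for all $k$, where $R>0$ is known. Norms are Euclidean, and $\|x\|_P^2=x^\top Px$. Given an estimate $\hat x_k$ and a matrix $H$, put
\[
e_k=x_k-\hat x_k,\qquad z_k=He_k,\qquad
\omega_k^2=\int_{kT}^{(k+1)T}\|w\|^2dt+T\|v_{k+1}\|^2 .
\]

Let $d=n+m$, let $r\ge1$ be an integer and let $\gamma,M>0$. The class $\mathcal F_r=\mathcal F_r(\gamma,M)$ consists of the maps $f\in C^{r-1}(\mathbb R^d,\mathbb R^n)$ such that $\|f(0,0)\|\le M$, every partial derivative of order $0,\dots,r-1$ is $M$-Lipschitz, and
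\[
\|f(x,u)-f(x',u)\|\le\gamma\|x-x'\|\qquad\text{for all }x,x',u.
\]
The \emph{exact model} $\Phi(x,u)$ is the state reached from $x$ at time $T$ with constant input $u$ and $w=0$.

An \emph{$s$-evaluation observer} is a deterministic causal rule that knows $A,B,C,D,H,T,R$ and the class $\mathcal F_r$, but has access to $f$ only through evaluations. In the step from $k$ to $k+1$ it receives $u_k$ and $y_{k+1}$, evaluates $f$ at no more than $s$ points, and returns $\hat x_{k+1}$. Each point may depend on everything seen before. The usual Euler, Runge--Kutta and multistep observers are of this type. In the lower bounds an evaluation may also return all derivatives of order less than $r$, which covers Taylor models.

Work is counted in the real-number model. An \emph{operation} is an arithmetic operation, a square root, a comparison, an integer part, a memory access or an evaluation of $f$. The letter $c$ denotes positive constants that may change from line to line. They never depend on $f$, the signals or the time index.

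\section{Observer Design With the Exact Model}

We first find a gain $L$ that would work if $\Phi$ were available. The conditions do not involve $\Phi$.\\

\noindent\emph{\textbf{Theorem 1.} Consider the system \eqref{sys}. Suppose that there are scalars $\lambda,\zeta>0$ and matrices $P_0,P_1>0$ and $Y$ such that, with $S=P_0+TH^\top H$,}
\begin{align}
&\begin{bmatrix}
\frac1T(P_1-P_0)+A^\top P_i+P_iA+\lambda\gamma^2I&P_i&P_iB\\
\star&-\lambda I&0\\ \star&\star&-\zeta I
\end{bmatrix}<0,\quad i=0,1,\label{L1}\\
&\begin{bmatrix}
P_1&0&(S-YC)^\top\\ \star&T\zeta I&-(YD)^\top\\ \star&\star&S
\end{bmatrix}>0.\label{L2}
\end{align}
\emph{Put $L=S^{-1}Y$ and $\mu=\sqrt\zeta$. Then there is $a>0$ such that, for every $f\in\mathcal F_r$, every trajectory and every $\xi\in\mathbb R^n$, the vector $e^+=(I-LC)(x_{k+1}-\Phi(\xi,u_k))-LDv_{k+1}$ satisfies}
\begin{equation}\label{onestep}
(1+aT)\|e^+\|_S^2\le\|x_k-\xi\|_{P_0}^2+\mu^2\omega_k^2 .
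\end{equation}

\noindent\textbf{Proof:} Shift time so that the sampling interval is $[0,T]$, and let $P(t)=P_0+\frac tT(P_1-P_0)$. By convexity, \eqref{L1} holds with $P(t)$ in place of $P_i$. Let $\epsilon(t)$ be the plant state minus the undisturbed solution starting at $\xi$. Then $\dot\epsilon=A\epsilon+g+Bw$ with $\|g\|\le\gamma\|\epsilon\|$. Evaluating the quadratic form \eqref{L1} at $(\epsilon,g,w)$ gives $\frac{d}{dt}\|\epsilon\|^2_{P(t)}\le\zeta\|w\|^2$, so
\[
\|\epsilon(T)\|_{P_1}^2\le\|x_k-\xi\|_{P_0}^2+\zeta\int_0^T\|w\|^2dt .
\]
By a Schur complement, \eqref{L2} says that the form
\begin{equation}\label{jump}
\|\epsilon\|_{P_1}^2+T\zeta\|v\|^2-\|(I-LC)\epsilon-LDv\|_S^2
\end{equation}
is positive definite in $(\epsilon,v)$. It therefore dominates $aT\|(I-LC)\epsilon-LDv\|_S^2$ for some $a>0$. Taking $\epsilon=\epsilon(T)$ and $v=v_{k+1}$ proves \eqref{onestep}. $\triangle$\\

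\noindent\emph{\textbf{Remark 1: Fast Sampling.}} Suppose that $P>0$, $Y_c$ and $\lambda,\zeta>0$ satisfy the usual inequality for a continuous-time $H_\infty$ observer,
\begin{equation}\label{ct}
A^\top P+PA+\lambda\gamma^2I+\lambda^{-1}P^2+\zeta^{-1}PBB^\top P+Z<0,
\end{equation}
where $Z=H^\top H-Y_cC-C^\top Y_c^\top+\zeta^{-1}Y_cDD^\top Y_c^\top$. Then \eqref{L1}--\eqref{L2} hold for all small $T$, with the same $\gamma$ and $\zeta$ and with $a$ independent of $T$.

Indeed, choose $\varepsilon>0$ so that \eqref{ct} holds with $Z+\varepsilon I$ in place of $Z$. Take $P_0=P$, $P_1=P+T(Z+\varepsilon I)$ and $L=TP^{-1}Y_c$. Then \eqref{L1} holds for small $T$ by continuity. The form \eqref{jump} equals
\[
T\left(\varepsilon\|\epsilon\|^2+\zeta\|v+\zeta^{-1}D^\top Y_c^\top\epsilon\|^2\right)+O(T^2)\left(\|\epsilon\|^2+\|v\|^2\right),
\]
and the coefficient of $T$ is a fixed positive definite form.\\

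\noindent\emph{\textbf{Remark 2: The Euler Design.}} Apply the LMIs of \cite[Theorem 3 or 4]{AM} to the Euler model with any period $T'$, so that $A_d=I+T'A$ and $\gamma_d=T'\gamma$. They yield $P,Q>0$ and a gain $L_d$ with
\[
P-(A_d-L_dC)^\top P(A_d-L_dC)>Q,\qquad 2T'\gamma\|P\|<\lambda_{\min}(Q).
\]
For $0\ne e\in\ker C$ it follows that $e^\top(A^\top P+PA)e<-2\gamma\|P\|\|e\|^2$. With $\lambda=\|P\|/\gamma$, the matrix $X=A^\top P+PA+\lambda\gamma^2I+\lambda^{-1}P^2$ is thus negative definite on $\ker C$. By Finsler's lemma, $X-2\kappa C^\top C<0$ for large $\kappa$. Put $Y_c=\kappa C^\top$, multiply $(P,\lambda,Y_c)$ by a large number to absorb $H^\top H$, and then take $\zeta$ large. This gives \eqref{ct}. Every Lipschitz constant admitted by the Euler design of \cite{AM} is therefore admitted here for all small $T$.

\section{Approximate Models of Any Order Via Flow Tables}

Write $p=(x,u)\in\mathbb R^d$ and $G(p)=(Ax+f(x,u),0)$. Let $\varphi_t$ be the flow of $G$, so that $\varphi_T(x,u)=(\Phi(x,u),u)$. To tabulate $\varphi_T$ with error $O(h^r)$, one could run a method of order $r$ from every point of a lattice of mesh $h$. At fixed $T$ this costs $O(h^{-d-1})$ operations. The next theorem saves a full factor $1/h$, which is what the optimal rate requires.\\

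\noindent\emph{\textbf{Theorem 2.} Let $\mathcal Q\subset\mathbb R^d$ be a closed coordinate cube centered at the origin, and let $T_0>0$. There are $c>0$ and $h_0\in(0,1]$, depending only on $A,M,r,d,\mathcal Q,T_0$, with the following property. For $0<T\le T_0$, $0<h\le\min\{h_0,T^{1/r}\}$ and $f\in\mathcal F_r$, an algorithm builds a table in at most $ch^{-d}$ operations. For any $q\in\mathcal Q$, the table returns $\varphi_T(q)$ with error at most $cTh^r$, in at most $c$ operations and without evaluating $f$.}\\

\noindent\textbf{Proof:} The field $G$ is Lipschitz with constant $\Lambda=\|A\|+M$. Gr\"onwall's inequality gives
\begin{align}
e^{-\Lambda|t|}\|p-q\|\le\|\varphi_t(p)-\varphi_t(q)\|&\le e^{\Lambda|t|}\|p-q\|,\label{bilip}\\
\|G(\varphi_t(p))-G(p)\|&\le(e^{\Lambda|t|}-1)\|G(p)\|.\label{speed}
\end{align}
By the variational equations, the derivatives of $\varphi_t$ of order $0,\dots,r-1$ are $c$-Lipschitz for $|t|\le2T_0$. Those of the displacement $\varphi_T-\mathrm{id}=\int_0^TG\circ\varphi_t\,dt$ are therefore $cT$-Lipschitz.

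Let $\mathcal A=\{\alpha\in\mathbb Z_{\ge0}^d:\alpha_1+\dots+\alpha_d\le r-1\}$. Interpolation on $\mathcal A$ by polynomials of total degree at most $r-1$ is uniquely solvable.

\emph{Step 1: A bundle of trajectories.} For $p\in\mathcal Q$ put
\[
N_p=\left\lceil\kappa\left(1+T\|G(p)\|/h\right)\right\rceil,\qquad\sigma=T/N_p,
\]
where the constant $\kappa\ge1$ is fixed below. Since $G$ is bounded on $\mathcal Q$,
\begin{equation}\label{sigma}
\sigma\|G(p)\|\le h/\kappa,\qquad\sigma\le T_0/\kappa,\qquad h^r\le\min\{T,h\}\le c\sigma .
\end{equation}
We claim that, after a precomputation of cost $c/h$ shared by all $p$, we can compute in $cN_p$ operations points $p_{i,\alpha}$ with
\begin{equation}\label{bundle}
\|p_{i,\alpha}-\varphi_{i\sigma}(p+h\alpha)\|\le cTh^r,\qquad -N_p\le i\le2N_p,\quad\alpha\in\mathcal A .
\end{equation}
By \eqref{speed}, the speed on these exact trajectories is at most $c_1(\|G(p)\|+h)$, with $c_1$ independent of $\kappa$.

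For $r=1$ take $\kappa=1$ and use Euler steps of size $\pm\sigma$. The local error is at most $\Lambda\sigma^2c_1(\|G(p)\|+h)\le c\sigma h$, which gives \eqref{bundle}.

For $r\ge2$ we describe one step from a point $q$ within distance $h$ of the exact trajectory. Put $\psi(\eta)=\pm\sigma h^{-1}G(q+h\eta)$ for $\|\eta\|\le r$. By \eqref{sigma}, $\|\psi\|\le c_2/\kappa$ with $c_2$ independent of $\kappa$. Let $\pi$ be the polynomial interpolating $\psi$ on $\mathcal A$. Its coefficients are $O(1/\kappa)$. The derivatives of $\psi$ of order $r-1$ are $c\sigma h^{r-1}$-Lipschitz, so $\|\psi-\pi\|\le c\sigma h^{r-1}$ on the same ball.

Let $\mathcal K$ be a fixed cube about the origin of the coefficient space, so small that its polynomials are bounded by $1/2$ on the unit ball. Fix $\kappa$ so that $\pi\in\mathcal K$ and $\|\psi\|\le1/2$. The solutions of $\eta'=\psi(\eta)$ and $\eta'=\pi(\eta)$ starting at $0$ then stay in the unit ball up to time $1$. Denote the endpoint of the second by $\Theta(\pi)$. The endpoint of the first is $(\varphi_{\pm\sigma}(q)-q)/h$. Since $\psi$ is $\Lambda T_0$-Lipschitz, Gr\"onwall's inequality gives
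\begin{equation}\label{local}
\|\varphi_{\pm\sigma}(q)-q-h\Theta(\pi)\|\le c\sigma h^r .
\end{equation}

The map $\Theta$ is smooth near $\mathcal K$ and does not depend on $f$, $T$ or $h$. The precomputation tabulates it. With $l=\dim\mathcal K$, divide $\mathcal K$ into $O(h^{-1/2})$ equal cubes of side $O(h^{1/(2l)})$, and interpolate $\Theta$ on each with degree $4lr$. Compute each nodal value by $\lceil h^{-1/2}\rceil$ steps of the Taylor method of order $4r$ for the polynomial equation $\eta'=\pi(\eta)$. Both errors are $O(h^{2r})$, and the total cost is $O(1/h)$. The resulting approximation $\tilde\Theta$ is evaluated in $c$ operations.

The step is $q\mapsto q+h\tilde\Theta(\pi)$. By \eqref{local} and the last inequality in \eqref{sigma}, its error is at most $c\sigma h^r$. By \eqref{bilip}, these errors accumulate to at most $cTh^r$. For small $h_0$ this is at most $h$, so by induction every computed point is within $h$ of the exact trajectory, as required. This proves \eqref{bundle}.

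For every $r$, \eqref{sigma} and \eqref{bundle} give a constant $c_*$ such that each point of the arc $\{\varphi_t(p):|t|\le T\}$ is within $c_*h$ of some $p_{i,0}$ with $|i|\le N_p$.

\emph{Step 2: Local models along the bundle.} For $|i|\le N_p$, let $\pi_{p,i}$ be the polynomial of degree at most $r-1$ with
\[
\pi_{p,i}(p_{i,\alpha})=p_{i+N_p,\alpha}-p_{i,\alpha},\qquad\alpha\in\mathcal A .
\]
For $r=1$ this is a constant. For $r\ge2$, \eqref{bundle} gives
\[
(p_{i,\alpha}-p_{i,0})/h=\varphi_{i\sigma}'(p)\,\alpha+O(h).
\]
By \eqref{bilip}, the Jacobians $\varphi'_{i\sigma}(p)$ lie in a fixed compact set of invertible matrices. Unique solvability of the interpolation problem is an open condition, and invertible linear maps preserve it. So, for small $h_0$, $\pi_{p,i}$ is well defined and the Lagrange polynomials of the rescaled nodes have uniformly bounded coefficients.

By \eqref{bilip} and \eqref{bundle}, the interpolated values differ from $(\varphi_T-\mathrm{id})(p_{i,\alpha})$ by at most $cTh^r$. Within distance $O(h)$ of $p_{i,0}$, the displacement differs from its Taylor polynomial of degree $r-1$ by at most $cTh^r$. Interpolation reproduces that polynomial, so
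\begin{equation}\label{patch}
\|q+\pi_{p,i}(q)-\varphi_T(q)\|\le cTh^r\quad\text{if }\|q-p_{i,0}\|\le(c_*+1+\sqrt d)h .
\end{equation}

\emph{Step 3: The table.} Scan the points of $h\mathbb Z^d\cap\mathcal Q$, all initially unmarked. When an unmarked point $p$ is met, call it a \emph{seed} and carry out Steps 1 and 2 for it. For each $|i|\le N_p$, mark every lattice point within $(c_*+1)h$ of $p_{i,0}$ and store $\pi_{p,i}$ there. This costs $cN_p$ operations. It marks all lattice points within $h$ of the arc of $p$, including $p$ itself.

To read the table at $q\in\mathcal Q$, round the coordinates of $q$ toward zero to a lattice point, and return $q+\pi_{p,i}(q)$ for the polynomial stored there. The error bound is \eqref{patch}.

\emph{Step 4: The total cost.} It remains to show that $\sum N_p\le ch^{-d}$, where the sum is over the seeds. Let $\tau=\min\{T,\Lambda^{-1}\log(3/2)\}$, so that $T\le c\tau$. Attach to a seed $p$ the points $\varphi_t(p)$ for which $t\in[0,\tau]$ is an integer multiple of $h/\|G(p)\|$. If $G(p)=0$, attach only $p$. The number of attached points is at least $\max\{1,\tau\|G(p)\|/h\}\ge N_p/c$.

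By \eqref{speed}, the velocity differs from $G(p)$ by at most $\|G(p)\|/2$ on $[0,\tau]$. Two points attached to the same seed are therefore at least $h/2$ apart. If $p'$ is a later seed than $p$, then $p'$ was unmarked and so is farther than $h$ from the arc of $p$. For $t,t'\in[0,\tau]$, \eqref{bilip} gives
\[
\|\varphi_{t'}(p')-\varphi_t(p)\|\ge\tfrac23\|p'-\varphi_{t-t'}(p)\|\ge\tfrac23h .
\]
All attached points thus form an $h/2$-separated subset of a fixed bounded set. There are at most $ch^{-d}$ of them. $\triangle$

\section{Nonlinear $H_\infty$ Observer Synthesis Without the Exact Model}

Take $P_0$ and $L$ from Theorem 1. Let $\mathcal E=\{x:\|x\|_{P_0}\le R\|P_0\|^{1/2}\}$, and let $\Pi$ be the projection onto $\mathcal E$ in the norm $\|\cdot\|_{P_0}$, which is a radial scaling. Choose a cube $\mathcal Q\supset\mathcal E\times[-1,1]^m$ as in Theorem 2. The observer is
\begin{equation}\label{obs}
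\bar x_{k+1}=\Phi_k(\Pi\hat x_k,u_k),\qquad
\hat x_{k+1}=\bar x_{k+1}+L(y_{k+1}-C\bar x_{k+1}).
\end{equation}
Alongside \eqref{obs}, it builds the tables of Theorem 2 one after another, for
\[
h_j=2^{-j}h_*,\qquad h_*=\min\{h_0,T^{1/r}\},\qquad j=1,2,\dots,
\]
performing \emph{one operation of this construction per sample}. Until the first table is complete, $\Phi_k$ is the Euler model $x+T(Ax+f(x,u))$. Afterwards, $\Phi_k$ is read from the latest complete table.\\

\noindent\emph{\textbf{Theorem 3.} Consider the system \eqref{sys} with $0<T\le T_0$, and suppose that \eqref{L1}--\eqref{L2} are feasible. The observer \eqref{obs} performs at most $c$ operations per sample. At most two of them are evaluations of $f$, and at most one after the first table is complete. Put}
\[
\rho=(1+aT)^{-1/2},\qquad\delta_k=\min\{T,(k+1)^{-r/d}\}.
\]
\emph{For every $f\in\mathcal F_r$, every admissible trajectory, every $\hat x_0\in\mathbb R^n$ and all $k,K\ge1$,}
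\begin{align}
\|e_k\|^2&\le c\Big[\rho^{k/2}(\|e_0\|^2+T^2)+\sum_{j<k}\rho^{k-j}\omega_j^2+\delta_k^2\Big],\label{iss}\\
T\sum_{k=1}^K\|z_k\|^2&\le\|e_0\|_{P_0}^2+\mu^2\sum_{k<K}\omega_k^2+cT\sum_{k<K}\delta_k^2 .\label{hinf}
\end{align}
\emph{In particular, $e_k\to0$ whenever $\omega_k\to0$, and $\|e_k\|=O(k^{-r/d})$ if $w=0$ and $v=0$. If $2r>d$, the last term of \eqref{hinf} is at most $cT^{3-d/r}$ for all $K$. The constants depend on $T$ and on the LMI solution only through $T_0$ and upper bounds on $1/a$, $\mu$, $\|L\|$, $\|P_0\|$ and $\|P_0^{-1}\|$.}\\

\noindent\textbf{Proof:} The operation count follows from the construction and Theorem 2. We first show that
\begin{equation}\label{moderr}
\|\Phi_k-\Phi\|\le cT\delta_k\quad\text{on }\mathcal Q .
\end{equation}
If no table is complete at sample $k$, the Euler error is at most $cT^2$ and $k+1\le ch_*^{-d}$. Since $T\le ch_*^r$, we get $T\le c(k+1)^{-r/d}$, and \eqref{moderr} follows. If table $j$ is the latest complete one, then table $j+1$ is unfinished, so
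\[
k+1\le c\sum_{i\le j+1}h_i^{-d}\le ch_j^{-d}.
\]
Hence $h_j^r\le c(k+1)^{-r/d}$. Also $h_j^r\le T$, so Theorem 2 gives \eqref{moderr}.

Apply Theorem 1 with $\xi=\Pi\hat x_k$. Since $x_k\in\mathcal E$, we have $\|x_k-\xi\|_{P_0}\le\|e_k\|_{P_0}$. By \eqref{obs},
\[
e_{k+1}=e^++b_k,\qquad b_k=(I-LC)(\Phi-\Phi_k)(\xi,u_k),\qquad\|b_k\|_S\le cT\delta_k .
\]
Convexity gives $\|e_{k+1}\|_S^2\le\rho^{-1}\|e^+\|_S^2+(1-\rho)^{-1}\|b_k\|_S^2$. Using \eqref{onestep} and $T\le c(1-\rho)$, we obtain
\begin{equation}\label{diss}
\|e_{k+1}\|_{P_0}^2+T\|z_{k+1}\|^2\le\rho\left(\|e_k\|_{P_0}^2+\mu^2\omega_k^2\right)+cT\delta_k^2 .
\end{equation}
Summing \eqref{diss} proves \eqref{hinf}. Iterating it gives
\[
\|e_k\|_{P_0}^2\le\rho^k\|e_0\|_{P_0}^2+\mu^2\sum_{j<k}\rho^{k-j}\omega_j^2+cT\sum_{j<k}\rho^{k-1-j}\delta_j^2 .
\]
In the last term, the indices $j<k/2$ contribute at most $c\rho^{k/2}T^2$, because $\delta_j\le T$. The others contribute at most $c\delta_k^2$, because $\delta_j\le c\delta_k$ for them. This proves \eqref{iss}. Finally, if $2r>d$, then
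\[
\sum_{k\ge0}\delta_k^2\le\int_0^\infty\min\{T^2,t^{-2r/d}\}\,dt=cT^{2-d/r}.\qquad\triangle
\]

\noindent\emph{\textbf{Remark 3: Practical Convergence Is Retained.}} Under the LMI hypothesis of \cite[Theorem 3]{AM}, Remarks 1 and 2 make all constants independent of $T$ for small $T$. Without disturbances, \eqref{iss} then implies $\|e_k\|\le ce^{-kT/c}\|e_0\|+cT$ for every initial error. So the $O(T)$ bound of an Euler observer holds even before any table is ready.\\

\noindent\emph{\textbf{Remark 4: Assumptions and Cost.}} Unlike \cite{AM}, we require $f$ to be Lipschitz in $u$ as well as in $x$, and we use $R$ and $M$ in the design. For $r=1$, it is enough that the Lipschitz conditions hold on $\mathcal D\times[-1,1]^m$, where $\mathcal D$ is a closed convex set containing the trajectory. One then composes $f$ with the projection onto this set. The LMIs enter the proof only through \eqref{onestep}, so any other certificate of that inequality may replace them. The observer occupies $O(k)$ memory cells after $k$ samples, and its constants grow quickly with $r$ and $d$.\\

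\noindent\emph{\textbf{Example:}} Take the linear part and the sampling period of the example in \cite{AM}:
\[
A=\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},\qquad T=0.1 .
\]
The admissible Lipschitz constant reported there is $0.67$. We take $\gamma=1.35$, $\lambda=1$ and
\[
P_0=\begin{bmatrix}5&-1\\-1&1\end{bmatrix},\qquad
P_1=\begin{bmatrix}1.01&-1\\-1&1.001\end{bmatrix},\qquad
L=\begin{bmatrix}1\\1\end{bmatrix}.
\]
For $i=0,1$, the matrices $\frac1T(P_1-P_0)+A^\top P_i+P_iA+\gamma^2I+P_i^2$ are
\[
\begin{bmatrix}-10.0775&-1\\-1&-0.1675\end{bmatrix},\qquad
\begin{bmatrix}-34.0574&-1.002\\-1.002&-0.167499\end{bmatrix},
\]
and both are negative definite. Moreover, $P_1-(I-LC)^\top P_0(I-LC)=\mathrm{diag}(0.01,0.001)$. Multiplying $(P_0,P_1,\lambda)$ by a large number and then taking $\zeta$ large gives \eqref{L1}--\eqref{L2} for any $B,D,H$.

Theorem 3 thus gives asymptotic convergence on admissible trajectories for twice the earlier constant. No observer can handle every nonlinearity with Lipschitz constant $\sqrt2$, since $f=(-x_2,x_2)^\top$ turns the $x_2$-axis into a line of indistinguishable equilibria.

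\section{Limits of Observers Based on Approximate Models}

In this section $A,C,H$ and $T,\gamma,M,R>0$ are fixed and arbitrary, except that
\begin{equation}\label{hyp}
n\ge2,\qquad m\ge1,\qquad C\nu=0\ \text{ and }\ H\nu\ne0\ \text{ for some unit vector }\nu .
\end{equation}
The last condition says that $Hx$ is not a function of $Cx$. We take $w=0$, $v=0$ and $x_0=0$, and the observer may know this. Constants may now depend on $T$.

We first build a family of plants with identical outputs and different states.\\

\noindent\emph{\textbf{Lemma 1.} Assume \eqref{hyp}. There are a smooth map $f_0$ and a constant $c_0>0$ with the following property. For every integer $J\ge1$ there are $J^d$ smooth maps $f_i$, $i\ge1$, with disjoint compact supports, arranged in $J^{d-1}$ columns of $J$ maps each, such that:}

\emph{(a) $f_\theta=f_0+\sum_{i\ge1}\theta_if_i\in\mathcal F_r$ and $f_\theta(0,0)=0$ for all $\theta\in[-1,1]^{J^d}$.}

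\emph{(b) Each column $j$ has a test, which is an input of $2n+2$ samples that takes the plant $f_\theta$ from $0$ back to $0$ with $\|x_k\|\le R$. Neither the test nor its outputs depend on $\theta$.}

\emph{(c) After $n+1$ samples of this test, the state is $\xi_j+\big(\sum_{i\in j}\theta_i\vartheta_i\big)\nu$, where $\xi_j$ does not depend on $\theta$ and $\vartheta_i=\vartheta_i(\theta)\ge c_0J^{-r-1}$.}\\

\noindent\textbf{Proof:} \emph{The base plant.} Choose a small matrix $\Delta$ such that $A_0=A+\Delta$ has no eigenvalue on the imaginary axis and $e^{A_0T}$ has distinct eigenvalues. Choose a small vector $b$, not parallel to $\nu$, such that $(A_0,b)$ is controllable. These conditions are generic. Diagonalizing $A_0$ shows that the sampled pair $(e^{A_0T},\int_0^Te^{A_0t}b\,dt)$ is controllable too.

Let $\beta_1,\beta_2$ be smooth functions with disjoint compact supports, with $\beta_1(t)=t$ on $[-\frac14,\frac14]$ and $\beta_2=1$ on $[\frac12,1]$. Writing $u^{(1)}$ for the first input component, put
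\[
f_0(x,u)=\Delta x+b\big(\beta_1(u^{(1)})+\varepsilon\beta_2(u^{(1)})\big),\qquad0<\varepsilon\le1 .
\]
For small $\Delta$ and $b$ we have $f_0\in\mathcal F_r(\gamma/2,M/2)$, whatever $\varepsilon$ is.

For $u\in[\frac12,1]^m$ the plant is $\dot x=A_0x+\varepsilon b$. Let $\chi_t$ be its flow, and let $\Sigma$ be a linear hyperplane that contains $\nu$ but not $b$. The curve $t\mapsto\chi_t(0)$ is injective, because $0$ is not an equilibrium and $A_0$ has no imaginary eigenvalue. At $(t,0)$, the derivative of the map $(t,\xi)\mapsto\chi_t(\xi)$ on $\mathbb R\times\Sigma$ is $(t',\xi')\mapsto e^{A_0t}(\varepsilon bt'+\xi')$, which is invertible. This map is therefore a diffeomorphism near $[-T,T]\times\Sigma_0$, for a small neighborhood $\Sigma_0$ of $0$ in $\Sigma$.

Take $\varepsilon$, and then $\Sigma_0$, small. By controllability, for $\xi\in\Sigma_0$ we can steer from $0$ to $\chi_{-T}(\xi)$, and from $\chi_T(\xi)$ to $0$, in $n$ samples each with $|u^{(1)}|\le\frac14$. The \emph{test} of $(\xi,u)\in\Sigma_0\times[\frac12,1]^m$ consists of the first maneuver, two samples of the input $u$, and the second maneuver. For small $\varepsilon$ and $\Sigma_0$, all its sampled states have norm at most $R$.

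\emph{The perturbations.} Fix a $(d-1)$-dimensional cube $\Omega\subset\Sigma_0\times[\frac12,1]^m$. Divide it into $J^{d-1}$ equal cubes, one for each column, with centers $(\xi_j,u^j)$. Divide $[-T,0]$ into $J$ equal intervals. This splits $[-T,0]\times\Omega$ into $J^d$ cells.

Let $g_i(t,\xi,u)$ be $\varepsilon_1J^{-r}$ times a fixed smooth bump rescaled to cell $i$. The bump takes values in $[0,1]$, is supported in the interior of the cell, and equals $1$ on the concentric cell of half the size. Extend $g_i$ to $t\in[0,T]$ as an odd function of $t$, and define
\[
f_i(\chi_t(\xi),u)=g_i(t,\xi,u)\,e^{A_0t}\nu ,
\]
with $f_i=0$ elsewhere. The supports are disjoint, and the derivatives of order at most $r$ are bounded by $c\varepsilon_1$, uniformly in $J$. Thus (a) holds for small $\varepsilon_1$.

The test of column $j$ is the test of $(\xi_j,u^j)$. The $f_i$ vanish during the two maneuvers. During the two middle samples, measure time from their midpoint and write $x(t)=\chi_t(\xi(t))$. The plant equation becomes
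\[
\dot\xi=\sum_i\theta_ig_i(t,\xi,u^j)\,\nu,\qquad\xi(-T)=\xi_j .
\]
On $[-T,0]$, the point $\xi(t)$ moves along $\nu\in\Sigma$ by at most $T\varepsilon_1/J$. For small $\varepsilon_1$, independent of $J$, the point $(\xi(t),u^j)$ stays in the half-size cube of its column. This gives (c), with
\[
\vartheta_i=\int_{-T}^0g_i(t,\xi(t),u^j)\,dt\ge\tfrac12\varepsilon_1TJ^{-r-1}.
\]
The right-hand side of the equation is odd in $t$, so uniqueness gives $\xi(t)=\xi(-t)$ and hence $\xi(T)=\xi_j$. The only sampled state that depends on $\theta$ is therefore $\xi(0)\in\Sigma_0$. Since $C\nu=0$, (b) follows. $\triangle$\\

\noindent\emph{\textbf{Theorem 4.} Assume \eqref{hyp} and let $s\ge1$. There are $c,K_0>0$ such that, for every $s$-evaluation observer and every $K\ge K_0$, some $f\in\mathcal F_r$ and some admissible disturbance-free trajectory give}
\begin{equation}\label{lower}
\frac1K\sum_{K<k\le2K}\|z_k\|^2\ge cK^{-2r/d}.
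\end{equation}
\emph{If $2r<d$, then for every such observer a single $f\in\mathcal F_r$ and a single admissible disturbance-free trajectory give $\sum_k\|z_k\|^2=\infty$.}\\

\noindent\textbf{Proof:} Take $J=\lceil(4sK)^{1/d}\rceil$ in Lemma 1. Apply $u=0$ up to sample $K$. Then test all columns in turn, for as many complete rounds as fit before sample $2K$, and apply $u=0$ afterwards. Since $J^{d-1}=o(K)$, each column is tested at least $cK/J^{d-1}$ times when $K$ is large.

Run the observer on $f_0$. Up to sample $2K$ it evaluates at most $2sK\le J^d/2$ points. Put $\theta_i=1$ if the support of $f_i$ contains none of them, and $\theta_i=0$ otherwise. The plants $f_0$ and $f_\theta$ have the same outputs, and they agree near every evaluated point. By induction, the observer makes the same evaluations and returns the same estimates for both up to sample $2K$.

Let $a_j$ be the fraction of indices in column $j$ with $\theta_i=1$. The mean of the $a_j$ is at least $1/2$, so the mean of their squares is at least $1/4$. By Lemma 1(c), the two values of $Hx_k$ differ by at least $c_0\|H\nu\|a_jJ^{-r}$ at the midpoint of each test of column $j$. The errors $z_k,z_k'$ for the two plants therefore satisfy
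\[
\sum_{K<k\le2K}\left(\|z_k\|^2+\|z_k'\|^2\right)\ge\frac12\sum_{K<k\le2K}\|z_k-z_k'\|^2\ge cKJ^{-2r}.
\]
One of the two plants satisfies \eqref{lower}.

Now let $2r<d$. We repeat the argument in stages $l=1,2,\dots$, using in the proof of Lemma 1 cubes $\Omega_l$ whose projections on the input space are disjoint. A perturbation from one stage is then inactive during the tests of every other stage. At stage $l$, take $\varepsilon_1$ so small that the perturbation lies in $\mathcal F_r(2^{-l-1}\gamma,2^{-l-1}M)$. Start from the plant $f^{(l-1)}$ selected before, with $f^{(0)}=f_0$. Keep the input already chosen, and place the new tests between samples $K_l$ and $2K_l$, where $K_l\ge2K_{l-1}$.

The argument above selects a plant $f^{(l)}$, equal to $f^{(l-1)}$ or to its perturbation, with
\[
\sum_{K_l<k\le2K_l}\|z_k\|^2\ge c_lK_l^{1-2r/d}.
\]
Here $c_l>0$ does not depend on $K_l$, so we can choose $K_l$ to make this sum at least $1$. The plants $f^{(l)}$ converge, with their derivatives up to order $r$, to some $f\in\mathcal F_r$. Each later perturbation vanishes near all points evaluated earlier. The runs for $f$ and $f^{(l)}$ thus coincide up to sample $2K_l$, and the series diverges. $\triangle$\\

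Finally we turn to memory. Call an $s$-evaluation observer \emph{continuous of order $N$} if it has a state $\eta_k\in\mathbb R^N$, with $\eta_0$ fixed, and works as follows. In each step, its $s$ evaluation points, $\eta_{k+1}$ and $\hat x_{k+1}$ are continuous functions of $\eta_k$ and of the answers already received in that step. These functions may depend in any way on $k$ and on all inputs and outputs received so far. Some regularity is needed for the order to be meaningful, since the digits of one real number can encode many others.\\

\noindent\emph{\textbf{Theorem 5.} Assume \eqref{hyp}. There is $c>0$, independent of $s,N\ge1$, with the following property. For every continuous $s$-evaluation observer of order $N$ and every $k\ge n+1$, some $f\in\mathcal F_r$ and some admissible disturbance-free trajectory give}
\[
\|z_k\|\ge c\left(s+N^{1/(d-1)}\right)^{-r}.
\]

\noindent\textbf{Proof:} Use Lemma 1 with the least integer $J$ such that $J>4s(n+1)$ and $J^{d-1}\ge2N$. Apply $u=0$ up to sample $k_0=k-n-1$, so that the plant stays at $0$. Let $\Xi(\theta)$ be the observer state $\eta_{k_0}$ for the plant $f_\theta$. This is a continuous function on a compact cube, so $\|\Xi\|\le R_1$ for some $R_1>0$.

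For $\eta\in\mathbb R^N$, restart the observer from $\eta$ at sample $k_0$. Run it on $f_0$ for the first $n+1$ samples of a test, separately for each column. Let $\mathcal X(\eta)$ be the list of all $s(n+1)J^{d-1}$ evaluation points. They depend continuously on $\eta$. Choose $\varrho>0$ smaller than half the distance between any two of the supports, and put
\[
\lambda_i(\eta)=\min\{1,\ \varrho^{-1}\mathrm{dist}(\mathcal X(\eta),\mathrm{supp}f_i)\}.
\]
Each point of $\mathcal X(\eta)$ causes $\lambda_i<1$ for at most one $i$. Call a column \emph{bad} if $\lambda_i<1$ for more than half of its indices. There are at most $2s(n+1)J^{d-2}<J^{d-1}/2$ bad columns.

Number the columns $j=1,\dots,J^{d-1}$. For $\alpha\in\mathbb R^{N+1}$, let $\sigma_j(\alpha)$ be the number $\kappa\sum_{l=0}^N\alpha_lj^l$ clipped to $[-1,1]$. A nonzero polynomial of degree at most $N$ has at most $N$ roots. By compactness we can therefore fix $\kappa$ so that, for every unit vector $\alpha$, at least $J^{d-1}-N\ge J^{d-1}/2$ columns have $|\sigma_j(\alpha)|=1$. For $i$ in column $j$, define
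\[
\theta_i(\alpha,\eta)=\sigma_j(\alpha)\lambda_i(\eta).
\]
This is continuous, and odd in $\alpha$. We claim that there are a unit vector $\alpha$ and a state $\eta$ with
\begin{equation}\label{fix}
\Xi(\theta(\alpha,\eta))=\Xi(-\theta(\alpha,\eta))=\eta .
\end{equation}

Recall the Borsuk--Ulam theorem: an odd continuous map from the boundary of a symmetric convex body in $\mathbb R^{l+1}$ to $\mathbb R^l$ has a zero. Consider the body of pairs $(\alpha,W)$ with $\|\alpha\|\le1$, $W\in\mathbb R^{N\times(N+1)}$ and $\|W\|\le2R_1$. Put $\Xi_\pm=\Xi(\pm\theta(\alpha,W\alpha))$. The map
\[
(\alpha,W)\mapsto\left(\Xi_+-\Xi_-,\ \ W-\tfrac12(\Xi_++\Xi_-)\alpha^\top\right)
\]
is odd and continuous, and its target has dimension one less than the body. It thus has a zero on the boundary. At this zero $\|W\|\le R_1$, which forces $\|\alpha\|=1$. Then $\eta=W\alpha$ satisfies \eqref{fix}.

For this pair choose a column $j$ that is not bad and has $|\sigma_j(\alpha)|=1$. Apply its test from sample $k_0$, and $u=0$ afterwards. For both plants $f_{\pm\theta(\alpha,\eta)}$, the observer state at $k_0$ is $\eta$. Both plants have the outputs of $f_0$ and agree with $f_0$ near $\mathcal X(\eta)$. The observer therefore returns the same $\hat x_k$ for both.

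The $\theta_i$ in column $j$ have a common sign, and at least $J/2$ of them have modulus one. By Lemma 1(c), the two values of $Hx_k$ differ by at least $c_0\|H\nu\|J^{-r}$. One of the two errors is at least half of this, and $J\le c(s+N^{1/(d-1)})$. $\triangle$\\

\noindent\emph{\textbf{Remark 5: Higher Order Models.}} Under \eqref{hyp}, Theorem 5 applies to the Euler observer of \cite{AM}. It also applies if the Euler step is replaced by a fixed explicit Runge--Kutta or multistep scheme, or by a Taylor model using derivatives of order less than $r$. Raising the order of a fixed scheme may reduce the worst-case residual, but cannot remove it. Theorem 5 is a statement about the worst case over $\mathcal F_r$, and the unfavorable $f$ may depend on $k$.

\section{Conclusion}

Under an LMI condition and known bounds on the trajectory and the nonlinearity, practical convergence of sampled-data observers can be strengthened to asymptotic convergence at a fixed sampling period. The observer needs bounded work per sample and a growing table of the flow. Its disturbance-free error is $O(k^{-r/(n+m)})$, and it gives an $H_\infty$ bound with finite bias for the true plant when $2r>n+m$. Under \eqref{hyp}, this rate is optimal among deterministic observers with a bounded number of evaluations per sample, and a finite bias is impossible when $2r<n+m$. We have not settled the bias in the case $2r=n+m$, the optimal rate for plants without inputs, or the effect of randomization. The LMIs are sufficient conditions, and we do not claim that they are necessary.

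\end{document}
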